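# On Learning Counting Functions With One Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a simpler proof of the main theorem of Homer and Chen on learning counting functions. For a prime $p$, it states that $n+1$ equivalence queries and polynomial time suffice to learn any disjunction of integer-weighted counting functions modulo $p$ over $Z_q^n$ or $Z^n$. Every hypothesis is a disjunction of at most $n$ counting functions with weights in $Z_p$. Our learner keeps $n$ equations and turns one of them into $0=0$ after each counterexample. Its correctness follows from one identity relating these equations to the target. The argument uses no span, dimension or rank, and calls no procedure for solving linear systems. It works over every field and for several prime moduli at once.

## 1 Introduction

Parity and modulo functions are standard examples of concepts that can be learned by linear algebra (see Helmbold, Sloan and Warmuth [HSW], Fischer and Simon [FS], and Blum, Chalasani and Jackson [BCJ]). Homer and Chen [HC] proved that disjunctions of counting functions with a prime modulus can be learned with $n+1$ equivalence queries. They observed that the negative examples of such a disjunction are the solutions of a linear system, and they showed how to learn linear systems over any field. They credit their algorithms to Schapire and to [HSW]. For later work on related classes, see Bertoni, Cesa-Bianchi and Fiorino [BCF] and Chen [C].

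The shortest earlier proof that we know uses the closure algorithm (see [HSW], and Auer and Cesa-Bianchi [AC] for the general strategy). The learner proposes the affine hull of the solutions seen so far. This is quickly said, but it rests on three facts:

1. A strictly increasing chain of nonempty affine subspaces of $n$-space has at most $n+1$ members.
2. The affine hull of a set of points is the solution set of at most $n$ equations.
3. Those equations can be computed efficiently from the points.

Homer and Chen carry out this plan by maintaining independent vectors, inverting a nonsingular submatrix and comparing dimensions. Shorter accounts of the hull method quote Gaussian elimination instead. A recent one, for fitting and pac-learning over $Z_2$, is in ten Cate [tC, Example 9.4].

Our goal is a proof that needs none of the three facts. Earlier proofs describe the hypothesis in terms of the *examples*. We relate it only to the *target*. If the target is $Ax=b$ and the hypothesis is $g(x)=0$, we maintain the identity

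$$A\,g(x)=Ax-b.$$

A counterexample supplies a nonzero vector $v$ with $Av=0$. The learner may therefore subtract any multiple of $v$ from $g(x)$ without knowing $A$, and it chooses the multiple that erases one equation. The hypothesis is already a list of $n$ equations, so nothing has to be converted, and the query bound comes from counting erased equations. We need not determine the solution set of a hypothesis, or even check that it agrees with earlier counterexamples.

The update itself is classical. It is a pivot step of Gaussian elimination, in the form used by the implicit LX algorithm in the class of Abaffy, Broyden and Spedicato [ABS] (see [SXBD, Section 1, formula (6) and item (f)]). Working directly with the equations of a growing affine space also appears in Karr's program analysis [K]. Discarding constraints in response to examples goes back to Valiant [V]. Indeed, our hypotheses turn out to define the same sets as those of [HC]. What we offer is the analysis through the identity above, which replaces both the dimension argument and the correctness proof of the elimination.

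The whole proof is in Section 3. Section 4 is a supplement on coefficient growth in infinite fields and is not needed for counting functions.

## 2 Preliminaries

Let $n\ge1$, let $Z$ denote the integers, and put $Z_q=\{0,\dots,q-1\}$ for $q\ge2$. For a prime $p$ we regard $Z_p$ as a field. Given a weight $a\in Z^n$ and $k\in Z_p$, the *counting function* $C_{p,k,a}$ is

$$C_{p,k,a}(x)=\begin{cases}0&\text{if } a_1x_1+\dots+a_nx_n\equiv k\pmod p,\\ 1&\text{otherwise.}\end{cases}$$

It is a *modulo function* if $k=0$. The zero weight gives the constants TRUE $=C_{p,1,0}$ and FALSE $=C_{p,0,0}$.

An *affine form* over a field $K$ is an expression $c_1x_1+\dots+c_nx_n-d$, stored as its $n+1$ coefficients. A column $g=(g_1,\dots,g_n)^T$ of affine forms defines a linear system $g(x)=0$ of $n$ equations. A system is *homogeneous* if all its constant terms are zero. Two systems disagree at a point if that point solves exactly one of them.

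We work in Angluin's model [A], with equivalence queries only. The learner submits a hypothesis. It is told "yes" if the hypothesis agrees with the target throughout the domain, and otherwise it is given a point of the domain where they disagree. As in [HC], a learner that has deduced a correct hypothesis may output it without a confirming query, and the running time may depend on the length of the counterexamples. For counting functions we measure time in bit operations. Over an abstract field we count field operations, each of which [HC] assumes to take polynomial time.

## 3 Counting Functions via One Identity

We first state the results. Theorem 3.1 covers Theorems A and B of [HC]. Corollary 3.2 is their main theorem (Corollaries B.1 and B.2), together with its version for modulo functions (A.1 and A.2). Corollary 3.3 covers their Corollaries A.3 and B.3, and lowers the query bound of the latter from $s(n+1)$ to $sn+1$.

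**Theorem 3.1.** *Let $K$ be a field and $D\subseteq K^n$. Linear systems over $K$ can be learned on the domain $D$ with at most $n+1$ equivalence queries and $O(n^3)$ field operations, each hypothesis being a system of at most $n$ equations. For homogeneous systems, $n$ queries suffice and the hypotheses are homogeneous.*

**Corollary 3.2.** *Let $p$ be prime, $q\ge2$ and $X\in\{Z_q,Z\}$. Disjunctions of integer-weighted counting functions modulo $p$ can be learned on $X^n$ in polynomial time with at most $n+1$ equivalence queries. Each hypothesis is a disjunction of at most $n$ counting functions modulo $p$ with weights in $Z_p^n$. For disjunctions of modulo functions, $n$ queries suffice and the hypotheses consist of modulo functions.*

**Corollary 3.3.** *Suppose instead that the moduli come from a given set of $s$ primes. Then Corollary 3.2 holds with $sn+1$ queries ($sn$ for modulo functions) and with hypotheses of at most $sn$ functions, each having its weights reduced by its own modulus.*

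We turn to the proofs.

**Proof of Theorem 3.1.** Let the target be $Ax=b$, with any number of equations. The learner stores a column $g$ of $n$ affine forms.

> **Learn-Erase:**
>
> *Stage 0.* Query the single equation $0=1$, and stop on "yes". Otherwise the counterexample $\alpha_0$ solves the target. Set $g(x)=x-\alpha_0$.
>
> *Stage $r\ge1$.* If every $g_j$ is the zero form, output $0=0$ and stop. If not, query the system $g(x)=0$, and stop on "yes". Given a counterexample $\alpha_r$, put $v=g(\alpha_r)$, choose $i$ with $v_i\ne0$, and replace $g$ by
> $$g'(x)=g(x)-\frac{g_i(x)}{v_i}\,v. \tag{1}$$
>
> **End of Learn-Erase.**

We claim that the learner maintains the identity

$$A\,g(x)=Ax-b\qquad\text{for all }x\in K^n. \tag{2}$$

It holds after stage 0, since $A\alpha_0=b$. Suppose that it holds when $\alpha_r$ is received. By (2), every solution of the hypothesis solves the target. Hence $\alpha_r$ solves the target and not the hypothesis, which gives

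$$v\ne0\qquad\text{and}\qquad Av=A\alpha_r-b=0.$$

The first relation shows that $i$ exists. The second shows that $A\,g'(x)=A\,g(x)$, so (2) is preserved.

The form $g_i$ is nonzero because $g_i(\alpha_r)=v_i\neq0$, and (1) makes it zero. A form $g_j$ that is already zero stays zero, because then $v_j=0$. Thus, unless the learner hears "yes" first, all $n$ forms are zero after stage $n$. At that point (2) says that every $x$ solves the target, so the output $0=0$ is correct. Only stages $0,\dots,n$ ask a query, and each stage takes $O(n^2)$ field operations.

For homogeneous systems, take $\alpha_0=0$ and omit the first query. The constant terms of $g$ start at zero, and (1) keeps them zero. $\square$

**Proof of Corollary 3.2.** We use the translation of [HC]. A disjunction $\bigvee_j C_{p,k_j,a_j}$ is $0$ at $x$ exactly when $x\bmod p$ solves the equations $a_j^Tx=k_j$ over $Z_p$. Conversely, every system over $Z_p$ can be read as such a disjunction, with one function per equation and weights in $Z_p^n$. Homogeneous equations correspond to modulo functions.

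Apply Theorem 3.1 with $K=Z_p$ and $D=\{x\bmod p: x\in X^n\}$, reducing each counterexample modulo $p$. This takes at most $n(n+1)$ reductions of integers and $O(n^3)$ operations in $Z_p$. The time is therefore polynomial in $n$, $\log p$ and the length of the longest counterexample. $\square$

**Proof of Corollary 3.3.** Group the target by modulus into $s$ linear systems, using $0=0$ for a prime that does not occur. Query TRUE. A counterexample $\alpha_0$ solves all $s$ systems, so for each prime $p$ the column $g^{(p)}(x)=x-\alpha_0$ over $Z_p$ satisfies (2) for its system. For modulo functions, take $\alpha_0=0$ without a query.

Now repeatedly query the disjunction of the $sn$ functions given by these columns. By (2), the target is $0$ wherever the hypothesis is $0$. Hence a counterexample solves all $s$ target systems and violates $g^{(p)}(x)=0$ for some $p$. Apply (1) to that column. As before, this preserves (2) and erases one more form. After $sn$ updates all forms are zero, and by (2) the learner may output FALSE. The time bound follows as in Corollary 3.2. $\square$

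## 4 Coefficients in Infinite Fields

Over an infinite field, one may also ask how long the coefficients become. We show that Learn-Erase produces the same coefficients as the matrix formula in [HC], although it never inverts a matrix. For a matrix or vector, a subscript $I$ selects the rows indexed by $I$.

**Lemma 4.1.** *After $r\ge1$ updates, let $I$ be the set of the $r$ chosen indices and let $J$ be its complement. Put $y=x-\alpha_0$, and let $Q$ have columns $\alpha_1-\alpha_0,\dots,\alpha_r-\alpha_0$. Then $Q_I$ is invertible, $g_I=0$, and*

$$g_J(x)=y_J-Q_JQ_I^{-1}y_I.$$

**Proof.** We have already seen that $g_I=0$. Initially $g=y$. By induction, the form chosen for an update involves only its own variable $y_i$ and variables with previously chosen indices, and (1) subtracts multiples of it from the other forms. Hence $g_J=y_J+My_I$ for some matrix $M$.

By (1), the new $g$ vanishes at the current counterexample and wherever the old $g$ vanished. So $g$ vanishes at $\alpha_0,\dots,\alpha_r$, which gives $Q_J=-MQ_I$. The columns of $Q$ are independent, because the linear part of the hypothesis queried at stage $t$ annihilates the first $t-1$ columns and not the $t$-th. If $Q_Ic=0$, then $Q_Jc=0$, so $Qc=0$ and $c=0$. Thus $Q_I$ is invertible and $M=-Q_JQ_I^{-1}$. $\square$

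With the indices in $I$ listed first, this is the hypothesis constructed in Claim 3.2 of [HC]. The simpler proof therefore costs nothing in the size of the hypotheses.

By Cramer's rule, the entries of $M$ are, up to sign, quotients of $r\times r$ minors of $Q$. Over the rationals, written in lowest terms, they have length polynomial in $n$ and the length of the counterexamples. Each stage computes only inner products and the update (1) from numbers of such length. Hence Theorem 3.1 also gives polynomial bit complexity over the rationals.

## 5 Concluding Remarks

The identity (2) holds on all of $K^n$, wherever the counterexamples come from. For this reason the cases $q\le p$, $q>p$ and $X=Z$ need no separate treatment.

The proof of Theorem 3.1 uses the field assumption only to divide by $v_i$, but the identity does not extend as it stands to all composite moduli. Consider the target $2x=0$ over $Z_4$, with $n=1$. An affine form satisfying $2g(x)=2x$ has an odd coefficient of $x$, so it has exactly one zero, while the target has two solutions. The results of [HC] on composite moduli use membership queries and are independent of the theorem proved here.
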